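# Communication Graphs for Distributed Averaging Control of Multi-Terminal HVDC Grids with Unknown Lines

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed averaging control lets the converters of a multi-terminal HVDC (MTDC) grid share current in prescribed ratios. The usual design rule is that the communication graph should copy the grid, conductances included. This paper asks which communication graphs work on *every* resistive grid. A graph is measured by the largest ratio $\kappa^*$ between sharing gains that it tolerates when only the gain of the voltage regulator may depend on the grid. For unit link weights and bounded degree, we show that $\kappa^*-1$ has order $\sqrt{\lambda_2}$ on vertex-transitive graphs with small algebraic connectivity $\lambda_2$, and is $O(n^{-1/2})$ on planar graphs with $n$ vertices. Among unit-weight graphs of maximum degree $d\ge3$, the best $\kappa^*$ attainable as $n\to\infty$ lies between $d-1$ and $11d$. If the regulator gain is also fixed, every unit-weight graph with $n>6d^2$ fails on some grid, even with equal gains. The results hold for any constant communication delay.

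## 1. Introduction

The converters of an MTDC grid must hold the DC voltage near its nominal value and divide load changes among themselves in agreed proportions. Droop control trades one goal against the other. Andreasson et al. (2013) proposed a controller that meets both. Each converter adjusts its droop reference by averaging with its neighbors in a communication graph, and one converter also regulates the voltage.

The stability conditions in that paper involve the product of the communication Laplacian, the inverse droop gains and the grid Laplacian. They lead to the rule that the two weighted graphs should coincide, which Andreasson et al. (2017) present as guidance on controller architecture. The rule requires every line resistance to be known. It is therefore natural to ask what the communication graph must look like when the grid is unknown.

The closest earlier result is due to Tucci et al. (2018), who study the same matrix product for DC microgrids without a regulating converter. They prove stability for all connected graphs when the sharing ratios are equal. They also prove it when the product is symmetric, and give a numerical example of instability outside these cases. This leaves open whether instability is an accident of badly chosen graphs. Other controllers, such as that of Trip et al. (2019), insert the ratings into the averaging law and regulate a weighted mean voltage. They accept any connected graph, and the negative results below do not apply to them.

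We show that for the controller of Andreasson et al., the relevant properties of the communication graph are its expansion and its degree.

1. If the regulator gain is fixed, no large graph with bounded degree and bounded weight ratio works on all grids, even for identical converters (Theorem 1).
2. If the regulator gain may depend on the grid, poorly expanding graphs with unit weights still tolerate only slightly unequal gains (Theorem 2). On a ring the tolerance is $\Theta(1/n)$. On a square mesh, instability occurs even when the grid has the same topology as the communication graph.
3. Large graphs with degree $d$ and bounded weight ratio never tolerate the gain ratio $11d$, while good expanders tolerate any ratio below $d-1$ (Theorems 3 and 5). The required degree is thus linear in the gain ratio.
4. No large graph of bounded degree tolerates all gain ratios, whatever its weights (Theorem 4).

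Tegling et al. (2023) found a related role for expansion in higher-order consensus on a single graph.

Section 2 fixes notation and Section 3 states the problem. Section 4 first establishes the limitations and then gives the matching sufficient condition. Section 5 contains a small example, and Section 6 concludes.

## 2. Notation

Graphs are undirected, with vertex set $\{1,\dots,n\}$ and positive edge weights. The *degree* of a vertex is its number of neighbors, and its *weighted degree* is the total weight of its edges. A *chain* is a grid whose lines form a path. We write $\mathbf 1$ for the all-ones vector, $e_1$ for the first unit vector, and $J=I-e_1e_1^T$. The Euclidean norm is $\|\cdot\|$.

The communication graph $\mathcal G_c$ is connected and has weights $c_{ij}$. Its Laplacian $\mathcal L_C$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$ and pseudoinverse $\mathcal L_C^+$. We also use the following variant of $\lambda_2$:
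$$\mu=\min_{0\ne v\perp\mathbf 1}\frac{n\,v^T\mathcal L_Cv}{\|v\|_1^2}\ \ge\ \lambda_2 .$$
For $x\perp\mathbf 1$, put $\|x\|_*^2=x^T\mathcal L_C^+x$. By Thomson's principle, $\|x\|_*^2\le\sum_{ij}\varphi_{ij}^2/c_{ij}$ for every flow $\varphi$ on the edges of $\mathcal G_c$ with sources $x$.

## 3. Model and problem setup

A *grid* consists of the conductance Laplacian $\mathcal L_R$ of a connected graph and a capacitance matrix $C=\operatorname{diag}(C_i)$. Its voltages obey
$$C\dot V=-\mathcal L_RV+I^{\rm inj}+u, \tag{1}$$
where $I^{\rm inj}$ is constant and unknown. The controller of Andreasson et al. (2013), with a communication delay $\tau\ge0$ that is fixed throughout, is
$$u=Ky,\qquad y=\hat V-V,\qquad \dot{\hat V}(t)=k_Ve_1\big(V^{\rm nom}-V_1(t)\big)-\gamma\mathcal L_C\,y(t-\tau). \tag{2}$$
Here $K=\operatorname{diag}(K_i)$ holds the sharing gains, $\gamma>0$ is the averaging gain, and $k_V>0$ is the regulator gain. Units are chosen so that $1\le K_i\le\kappa$ and $0<C_i\le1$.

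**Objective 1.** The voltage $V_1$ should converge to $V^{\rm nom}$, and $u$ should converge to a multiple of $K\mathbf 1$.

At an equilibrium, summing the last equation of (2) gives $V_1=V^{\rm nom}$, and then $\mathcal L_Cy=0$. Objective 1 therefore follows from exponential stability.

**Objective 2.** The graph $\mathcal G_c$ and the gain $\gamma$ should be chosen without knowing the grid or the individual gains $K_i$.

We say that $\mathcal G_c$ **tolerates** $\kappa$ if there is a $\gamma>0$ with the following property. For every grid and all $K_i\in[1,\kappa]$, the closed loop is exponentially stable for some $k_V>0$. Let $\kappa^*$ be the supremum of the tolerated values.

A number $s$ is a characteristic root of (1)–(2) when
$$(sC+\mathcal L_R)V=Ky,\qquad (sI+k_Ve_1e_1^T)V=-(sI+\gamma e^{-s\tau}\mathcal L_C)y \tag{3}$$
has a nonzero solution. *Unstable* will mean that some root has positive real part.

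## 4. MTDC control on unknown grids

### 4.1 Constructing destabilizing grids

Two lemmas reduce the construction of an unstable grid to a question about $\mathcal L_C$ and $K$.

**Lemma 1.** *Let $L$ and $L_0$ be Laplacians, with $L_0$ connected. Suppose that*
$$\sigma Ky+LJ\mathcal L_Cy=0,\qquad y\ne0,\qquad \operatorname{Re}\sigma>0. \tag{4}$$
*Fix $\gamma>0$, and consider the grid $\mathcal L_R=\varepsilon(L+\varepsilon L_0)$, $C=\varepsilon I$.*

*(a) For each $k_V>0$, the closed loop is unstable for all small $\varepsilon>0$.*

*(b) If $(\mathcal L_Cy)_1=0$ or $Le_1=0$, then for all small $\varepsilon>0$ it is unstable for every $k_V>0$.*

**Remark 1.** Multiplying $C$, $\mathcal L_R$ and $K$ by one constant does not change (3). A small $\varepsilon$ therefore corresponds to high droop gains.

*Proof.* Put $s=\varepsilon\gamma\xi$ and $k_V=\varepsilon\gamma k$. Eliminating $V$ from (3) shows that the roots with $\operatorname{Re}\xi>0$ are the zeros of
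$$\det\!\big[K+(\varepsilon\gamma\xi I+L+\varepsilon L_0)\,\Theta_k(\xi)\,(\varepsilon\xi I+e^{-\varepsilon\gamma\tau\xi}\mathcal L_C)\big],$$
where $\Theta_k(\xi)=J/\xi+e_1e_1^T/(\xi+k)$.

If a claim fails, these functions have no zero in the right half-plane along some sequence with $\varepsilon\to0$ and $k\to\bar k\in[0,\infty]$. In case (a), $\bar k=\infty$. The functions converge locally uniformly to $\det[K+L\Theta_{\bar k}(\xi)\mathcal L_C]$.

In both cases $L\Theta_{\bar k}(\sigma)\mathcal L_Cy=LJ\mathcal L_Cy/\sigma$, so the limit vanishes at $\sigma$. It is not identically zero, since it tends to $\det K$ at infinity. This contradicts Hurwitz's theorem. ∎

For an edge $ij$ of a tree and a vector $f$ on its vertices, let $f_{ij}$ be the sum of $f$ over the side of that edge which contains $i$.

**Lemma 2.** *(a) Let $z,f$ be real vectors on a tree, with $\mathbf 1^Tf=0$ and $f_{ij}(z_i-z_j)<0$ on every edge. Then $Lz=-f$ for some Laplacian $L$ with positive weights on the tree.*

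*(b) Let $y\in\mathbb R^n$, $f=Ky$ and $z=J\mathcal L_Cy\ne0$, with $\mathbf 1^Tf=0$. Suppose that a tree on $\{1,\dots,n\}$ has $f_{ij}\neq0$ and $f_{ij}(z_i-z_j)\le0$ on every edge. Then (4) holds with $\sigma=1$ and a Laplacian $L$ of this tree, after a perturbation of $y$ that preserves $(\mathcal L_Cy)_1$.*

*Proof.* (a) Take the weights $-f_{ij}/(z_i-z_j)$. Then $Lz$ and $-f$ have the same sum over each side of each edge, so they are equal.

(b) Choose $\phi$ with $\phi_1=0$ and $\phi_i-\phi_j=-f_{ij}$ on the edges where $z_i=z_j$. Some edge has $z_i\ne z_j$. Shift $\phi$ on its side away from vertex 1 so that $\mathbf 1^T\phi=0$. Define $y'$ by $\mathcal L_Cy'=\mathcal L_Cy+t\phi$ and $\mathbf 1^TKy'=0$. For small $t>0$, part (a) applies to $z+t\phi$ and $Ky'$. ∎

### 4.2 A fixed regulator gain

The first theorem explains why $k_V$ is allowed to depend on the grid in the definition of $\kappa^*$.

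**Theorem 1.** *Let $\mathcal G_c$ have degrees at most $d$ and weights in $[1,W]$, and let $K=I$. If $n>6Wd^2$, then for all $\gamma,k_V>0$ there is a chain on which the closed loop is unstable.*

*Proof.* We use the obstacle problem of the divisible sandpile (Levine and Peres, 2009). Let $p$ minimize $\frac12p^T\mathcal L_Cp+\sum_{i\ne1}p_i$ subject to $p\ge0$ and $p_1=2$. Put $z=-J\mathcal L_Cp$ and $T=\{i\ne1:p_i>0\}$.

The optimality conditions give $z_i\le1$, with equality on $T$. Outside $T$ we have $z_i\ge0$, because $p\geq0$. Let $\delta\le Wd$ be the weighted degree of vertex 1. Then
$$|T|\le\mathbf 1^Tz=(\mathcal L_Cp)_1\le2\delta .$$
A neighbor $b$ of vertex 1 satisfies $1\ge z_b\ge2c_{1b}-Wd\,p_b$, so $p_b\ge c_{1b}/(Wd)$. Hence all these neighbors lie in $T$, and $P:=\sum_{i\in T}p_i\ge\delta/(Wd)$.

Let $A=\{i:z_i>0\}$. Every vertex of $A\setminus T$ has a neighbor in $T$. Every vertex of $T$ has a neighbor with larger $p$, and so has at most $d-1$ neighbors in $A\setminus T$. Thus $|A|\le2\delta d$.

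Set $y=\frac{P+2}{n}\mathbf 1-p$. Then $\mathbf 1^Ty=0$, $J\mathcal L_Cy=z$, and
$$\sum_{i\in A}y_i\le P\Big(\frac{2\delta d\,(1+2/P)}{n}-1\Big)\le P\Big(\frac{6Wd^2}{n}-1\Big)<0 .$$
Order the vertices by decreasing $z$, breaking ties by increasing $y$. Then $y$ is nondecreasing along $A$, and again along its complement. The partial sums of $y$ are therefore convex on both stretches, so all proper partial sums are negative. Apply Lemma 2(b) to the path in this order, and then Lemma 1(a) with $L_0=L$. ∎

### 4.3 Graphs that expand poorly

The instabilities constructed from here on cannot be removed by retuning the regulator.

**Theorem 2.** *There is an absolute constant $c$ such that the following hold for every $\gamma>0$.*

*(a) Suppose that all weights of $\mathcal G_c$ are at least $1$ and $\mu\le1/c$. Then some chain and some gains in $[1,1+c\sqrt\mu]$ make the closed loop unstable for every $k_V$. In particular, $\kappa^*\le1+c\sqrt\mu$.*

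*(b) Let $\mathcal G_c$ be the $\ell\times\ell$ square mesh with unit weights, $\ell\ge c$, and the regulator in a corner. Then some grid with exactly the edges of this mesh, and some gains in $[1,1+c/\ell]$, make the closed loop unstable for every $k_V$.*

*Proof.* The grid will consist of two interleaved clusters whose local densities differ slightly.

*Step 1: a criterion.* Let $w\perp\mathbf 1$ satisfy $\|w\|_\infty\le1$, and write $\|w\|_*^2=\Lambda n$. Let $z\perp\mathbf 1$ have $z_1=0$. Suppose that on the other vertices $z$ takes one value $z_A\in[\frac12,2]$ on a set $A$, and one value $z_B\in[-2,-\frac12]$ on the remaining set $B$. Suppose also that, for some $b>0$,
$$\|z-\eta w\|_*\le b\sqrt n,\qquad \eta=2b/\sqrt\Lambda, \tag{5}$$
and that $\kappa>1$ satisfies
$$(\kappa-1)(\sqrt\Lambda-3-18b)>36b+24 . \tag{6}$$
Take any tree on $A$ and any tree on $B$, and join each to vertex 1 by one edge. We claim that Lemma 1(b) applies with a Laplacian of the resulting tree and gains in $[1,\kappa]$.

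Put $y=\mathcal L_C^+z-t\mathbf 1$. Set $K_i=\kappa$ if $z_iy_i<0$, and $K_i=1$ otherwise. The sum $\mathbf 1^TKy$ is continuous in $t$, and we choose $t$ so that it vanishes.

By (5), $\|z\|_*\le3b\sqrt n$. The entries of $y$ take both signs, and effective resistances in $\mathcal G_c$ are at most $n$. Therefore
$$z^Ty\le9b^2n,\qquad |y_1|\le\sqrt n\,\|z\|_*\le3bn,$$
$$\|y\|_1\ge w^Ty\ge\eta\Lambda n-b\sqrt\Lambda\,n=b\sqrt\Lambda\,n .$$
It follows that
$$\sum_{z_iy_i<0}|z_iy_i|=\tfrac12\Big(\sum_i|z_iy_i|-z^Ty\Big)\ge\tfrac14(\sqrt\Lambda-3-18b)\,bn .$$
Let $f=Ky$, with sums $f(A)$ and $f(B)$ over the two sets. By (6),
$$z_Af(A)+z_Bf(B)=z^Ty-(\kappa-1)\sum_{z_iy_i<0}|z_iy_i|<-6bn\le-2|f_1| .$$
Together with $f(A)+f(B)=-f_1$, this gives $f(A)<0<f(B)$.

Thus $f_{ij}(z_i-z_j)<0$ on the two edges at vertex 1, and $z_i=z_j$ on all other edges. The sum of $f$ over a side $X$ of an edge vanishes exactly when $\sum_{i\in X,\,j\notin X}K_iK_j(y_i-y_j)=0$. Since $y$ is not constant, this is a nontrivial polynomial equation in $K$. A small change of $K$ within $[1,\kappa]^n$, with $t$ readjusted, avoids all these equations. Lemma 2(b) now proves the claim, because $(\mathcal L_Cy)_1=0$.

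*Step 2: proof of (a).* Let $v$ attain $\mu$, and let $w$ be half the projection of $\operatorname{sgn}v$ onto $\mathbf 1^\perp$. Then $w^Tv=\|v\|_1/2$, and the Cauchy–Schwarz inequality gives $\Lambda\ge1/(4\mu)$. Take $b=3$. For small $\mu$ we have $\eta\le1$ and $n\geq3$.

Number the vertices in depth-first order of a spanning tree of $\mathcal G_c$ rooted at 1. Set $\rho_1=0$, and choose $\rho_2,\rho_3,\ldots\in\{\pm1\}$ successively so that all partial sums of $\rho-\eta w$ lie in $[-1,1]$. Put
$$z=\rho-\frac{\mathbf 1^T\rho}{n-1}(\mathbf 1-e_1). \tag{7}$$
Each subtree is an interval in this order, so $z-\eta w$ sums to at most 3 in modulus over it. Routing along the tree proves (5). Condition (6) holds for $\kappa=1+c\sqrt\mu$ when $c$ is large. Choose paths on $A$ and $B$ in Step 1, and take $L_0=L$.

*Step 3: proof of (b).* Put the regulator at $(1,1)$. Let $w$ equal $w_i=-\cos(\pi(i-\frac12)/\ell)$ on row $i$. This is an eigenvector of $\mathcal L_C$ with eigenvalue $4\sin^2(\pi/2\ell)$, so $\Lambda\ge\ell^2/(2\pi^2)$.

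For $\eta\le1$, choose signs $r_i$, starting with $r_1=-1$, so that the partial sums of $r_i-\eta w_i$ lie in $[-1,1]$. Let $\rho$ be $0$ at the regulator, $1$ on the rest of the first column, $-1$ on the last column, and $r_i$ on the rest of row $i$. Then $\mathbf 1^T\rho=O(\ell)$. Define $z$ by (7).

On row $i$, the vector $z-\eta w$ is the constant $r_i-\eta w_i$ plus a vector of $\ell_1$-norm $O(1)$. Route the deviations from the row means along the rows, and the row means along the columns. Each edge carries $O(1)$, uniformly in $\eta$. Hence (5) holds with an absolute constant $b$, and (6) holds for $\kappa=1+c/\ell$.

Both $A$ and $B$ are connected in the mesh and adjacent to the regulator. The tree in Step 1 can therefore be chosen inside the mesh. Take $L_0=\mathcal L_C$. ∎

### 4.4 Graphs of bounded degree

Theorem 2 gives no bound for good expanders. Their tolerance is limited by their degree.

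**Theorem 3.** *For all $d\ge2$ and $W\ge1$ there is an $n_0$ such that no graph with $n\ge n_0$ vertices, degrees at most $d$ and weights in $[1,W]$ tolerates $\kappa=11d$.*

*Proof.* Suppose that arbitrarily large such graphs tolerate $\kappa$. We join many distant neighborhoods by lines so that they carry a growing rotating wave.

*Step 1: many similar neighborhoods.* Fix an integer $q\geq1$. Call a vertex a *center* if no neighbor has weighted degree more than $1+1/q$ times its own. Moving repeatedly to such a neighbor reaches a center within $\ln(Wd)/\ln(1+1/q)$ steps. Since the degrees are bounded, the number of centers tends to infinity with $n$.

The *block* of a center is the principal submatrix of $\mathcal L_C$ on the center and its neighbors. Blocks have bounded size and bounded entries. By the pigeonhole principle, a large enough graph has $q$ centers with the following properties:

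- their closed neighborhoods are disjoint, mutually nonadjacent, and avoid vertex 1;
- their blocks have equal size and differ entrywise by at most $1/q$.

Let $Z$ be a limit point of these blocks as $q\to\infty$. Give each center the gain $\kappa$ and every other vertex the gain 1. It suffices to find $r$ and a Laplacian $L$ on $r$ copies of the block such that
$$K^{-1}L\,(I_r\otimes Z)\ \text{ has an eigenvalue with negative real part.} \tag{8}$$
Indeed, (8) persists for $r$ actual blocks close to $Z$. Extending $L$ and the eigenvector by zeros then gives (4) with $Le_1=0$, and Lemma 1(b) yields a contradiction.

Scale $Z$ so that the diagonal entry of its center $a$ is 1. For each neighbor $b$, put $c_b=-Z_{ab}>0$, and let $o_b\ge0$ be the sum of row $b$. Then $\sum_bc_b=1$ and $o_b+c_b\le Z_{bb}\le1$.

The center has at least two neighbors, so $c_b<1$. Indeed, a sole neighbor would have a further link of weight at least 1, which would force $Z_{bb}>Z_{aa}$.

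*Step 2: two patterns.* For $\zeta\in\mathbb C$, set $y_a=1-\zeta$ and $y_b=1$. Then $z=Zy$ is given by
$$z_a=-\zeta,\qquad z_b=o_b+c_b\zeta .$$
Take two blocks, with $\zeta=e^{\mathrm i\pi/6}$ on the first and $\zeta=1/\sqrt2$ on the second. Denote the first center by $0$. Then $|z_0|=1$, while $|z_v|<1$ for every other vertex $v$ of the two blocks.

Let $F_v=-\sigma K_vy_v$, with $\sigma$ near $\mathrm i$. For $v\ne0$, the ray from $z_v$ in the direction $-F_v$ meets the unit circle at a point $\omega_vz_0$. Thus
$$F_v=g_v(z_v-\omega_vz_0),\qquad g_v>0,\quad|\omega_v|=1 .$$
Put $R_v=-F_v/(\omega_vz_0)$, and define
$$X=\frac{F_0}{z_0}-\sum_{v\ne0\text{ in block 1}}R_v,\qquad Y=\sum_{v\text{ in block 2}}R_v .$$
At $\sigma=\mathrm i$, the ray from the second center ends at $e^{3\pi\mathrm i/4}$, and $|R_v|=1$ for all non-centers. Since $d=\kappa/11$,
$$\Big|\frac X\kappa-2\sin\tfrac{\pi}{12}\;e^{-\mathrm i\pi/12}\Big|\le\frac1{11},\qquad \Big|\frac Y\kappa-\big(1-\tfrac1{\sqrt2}\big)e^{-\mathrm i\pi/4}\Big|\le\frac1{11}.$$
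Hence $\arg X$ is within $10.2^\circ$ of $-15^\circ$, and $\arg Y$ is within $18.1^\circ$ of $-45^\circ$. In particular,
$$-\pi<\arg Y<\arg X<0 .$$
These inequalities persist for some $\sigma$ with $\operatorname{Re}\sigma>0$, which we now fix. They imply that $X=mY+h$ for some $m,h>0$.

Let $m_v=1$ on block 1 and $m_v=m$ on block 2. Define a matrix $M$ by
$$(Mx)_v=g_v(x_v-\omega_vx_0)\quad(v\ne0),\qquad (Mx)_0=hx_0+\sum_{v\ne0}m_vg_v(x_0-\bar\omega_vx_v).$$
Then $(Mz)_v=F_v$, and $(Mz)_0=z_0(h+\sum_{v\neq 0} m_vR_v)=F_0$. So $K^{-1}M(I_2\otimes Z)$ has the eigenvalue $-\sigma$.

*Step 3: realization by resistors.* Perturb $M$ so that $m=m_2/m_1$ for positive integers $m_1,m_2$, and so that all $\omega_v$ are $N$th roots of unity, with $N$ even. An eigenvalue with negative real part remains.

We now use a cyclic covering, a standard device in graph theory. For each $N$th root of unity $\omega$, take $m_1$ copies of block 1 and $m_2$ copies of block 2, all labelled $\omega$. Add the following lines:

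- join each copy of $v\ne0$ labelled $\omega$ to each copy of $0$ labelled $\omega\omega_v$, with conductance $g_v/m_1$;
- join each two copies of $0$ with opposite labels, with conductance $h/(2m_1)$.

Let $L$ be the resulting Laplacian. Lift a vector $x$ by placing $\omega x_v$ on the copies of $v$ labelled $\omega$. Summing the line currents at each vertex shows that $L$ maps the lift of $x$ to the lift of $Mx$. Lifting also commutes with $Z$ and $K$. The lifted eigenvector proves (8). ∎

Without any restriction on the weights, a qualitative version remains true.

**Theorem 4.** *If $\mathcal G_c$ has degrees at most $d$, where $d\ge2$, and $n\ge2d^7$, then $\kappa^*<\infty$ for every choice of weights.*

*Proof.* Run the weighted random walk on $\mathcal G_c$ from $j$ until it has visited two other vertices. Let $\pi_{ja}$ be the probability that $a$ is one of them, and put $\nu_a=\sum_{j\ne a}\pi_{ja}$. Then $\sum_a\nu_a=2n$ and $\nu_a\le d^2$. So at least $n/d^2\ge2d^5$ vertices have $\nu_a>1$.

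A ball of radius $r$ has at most $d^r+1$ vertices. We can therefore choose two such vertices $a,a'$ at distance at least 6 from each other and at least 3 from vertex 1. Let $S,S'$ be their balls of radius 2.

Let $G$ be the inverse of the principal submatrix of $\mathcal L_C$ on $S$. The ratio $G_{aj}/G_{aa}$ is the probability that the walk from $j$ hits $a$ before leaving $S$, and this is at least $\pi_{ja}$. Hence $\sum_{j\ne a}G_{aj}>G_{aa}$. The same holds on $S'$.

Set $z_a=1$ and $z_{a'}=-1$. Give $z$ distinct values slightly above $-1$ on the rest of $S$, and slightly below $1$ on the rest of $S'$. Let $y$ vanish outside $S\cup S'$ and satisfy $\mathcal L_Cy=z$ on $S\cup S'$. Then $y_a<0<y_{a'}$.

Take all gains equal to 1 except $K_a$ and $K_{a'}$, which are chosen large and such that $\mathbf 1^TKy=0$. The path through $S\cup S'$ in order of decreasing $z$ starts at $a$ and ends at $a'$. All proper partial sums of $Ky$ along it are negative. Lemma 2(a) gives (4) with $Le_1=0$, and Lemma 1(b) applies. ∎

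**Remark 2.** In Theorems 2–4 we have $LJ\mathcal L_Cy=L\mathcal L_Cy$. So $\mathcal L_CK^{-1}\mathcal L_R$ itself has an eigenvalue with negative real part for small $\varepsilon$. The same grids therefore destabilize the model $\dot V=-\mathcal L_CK^{-1}\mathcal L_RV$ of Tucci et al. (2018).

### 4.5 Expanders

The following theorem gives the sufficient condition that matches Theorems 2 and 3.

**Theorem 5.** *Let*
$$1\le\kappa<\left(\frac{\sqrt{\lambda_n}+\sqrt{\lambda_2}}{\sqrt{\lambda_n}-\sqrt{\lambda_2}}\right)^{2},\quad\text{so that}\quad \theta:=\frac{\sqrt\kappa\,(\lambda_n+\lambda_2)}{1+\kappa}-\frac{\lambda_n-\lambda_2}{2}>0,$$
*and let*
$$0<\gamma<\frac{\theta}{\kappa^2\lambda_n^2\,(\tau+1/4)} . \tag{9}$$
*For every grid and all $K_i\in[1,\kappa]$, the closed loop is exponentially stable for all sufficiently small $k_V>0$. In particular, $\mathcal G_c$ tolerates $\kappa$.*

**Remark 3.** The proof also covers $k_V=0$, where no parameter depends on the grid. There is then a simple root at zero. The currents still converge to the prescribed ratios, but the voltage is not restored.

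*Proof.* We begin with an operator-angle estimate of the kind introduced by Gustafson (1968). Since $(K-I)(\kappa I-K)\succeq0$, every $x\in\mathbb C^n$ satisfies
$$(1+\kappa)\,x^*Kx\ge\|Kx\|^2+\kappa\|x\|^2\ge2\sqrt\kappa\,\|Kx\|\,\|x\| .$$
On $\mathbf 1^\perp$, the matrix $\mathcal L_C$ differs from $\frac12(\lambda_n+\lambda_2)I$ by at most $\frac12(\lambda_n-\lambda_2)$ in norm. Consequently,
$$\operatorname{Re}\,x^*K\mathcal L_Cx\ge\theta\|x\|^2\qquad\text{whenever }\mathbf 1^TKx=0 . \tag{10}$$

Let $k_V=0$, and suppose that (3) has a nonzero solution with $s\ne0$ and $\operatorname{Re}s\ge0$. Then both $V$ and $y$ are nonzero. Put $E=V^*CV>0$ and $\beta=\kappa\lambda_n$. Multiplying the second equation of (3) by $(Ky)^*$ and using the first gives
$$|s|^2E+s\,(V^*\mathcal L_RV+y^*Ky)+\gamma e^{-s\tau}y^*K\mathcal L_Cy=0 . \tag{11}$$
Dividing by $s$ and taking real parts shows that $|s|\le\gamma\beta$. Hence $|e^{-s\tau}-1|\le\gamma\beta\tau$.

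Write $y=x+m\mathbf 1$ with $\mathbf 1^TKx=0$. The first equation of (3) gives $m\,\mathbf 1^TK\mathbf 1=s\,\mathbf 1^TCV$. Since $K_i\ge1\ge C_i$, this yields $\sqrt n\,|m|\le|s|\sqrt E$. The real part of (11), together with (10), now gives
$$0\ge|s|^2E-\gamma\beta\,|s|\sqrt E\,\|x\|+\gamma(\theta-\gamma\beta^2\tau)\|x\|^2 .$$
By (9), the right side is a positive definite form in $(|s|\sqrt E,\|x\|)$. This is a contradiction.

It remains to move the root at zero. The characteristic roots are the zeros of $\det Q$, where
$$Q(s)=(sI+\gamma e^{-s\tau}\mathcal L_C)K^{-1}(sC+\mathcal L_R)+sI+k_Ve_1e_1^T .$$
At $s=k_V=0$ we have $Q=\gamma\mathcal L_CK^{-1}\mathcal L_R$. If $Qv=0$, then $\mathcal L_Rv$ is a multiple of $K\mathbf 1$ with zero sum, so $v$ is constant. Also $\mathbf 1^TQ=0$. Thus the adjugate of $Q$ is $\alpha\mathbf 1\mathbf 1^T$ with $\alpha\ne0$.

At this point Jacobi's formula gives $\partial_s\det Q=\alpha n$ and $\partial_{k_V}\det Q=\alpha$. The root at zero is therefore simple, and it moves to $-k_V/n+O(k_V^2)$.

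Since $Q(s)/s^2\to K^{-1}C$ as $|s|\to\infty$ in the closed right half-plane, the roots there are bounded uniformly for $k_V\le1$. By continuity, none remains for small $k_V>0$. For a retarded linear system this implies exponential stability (Hale and Verduyn Lunel, 1993). ∎

**Corollary 1.** *Consider graphs with unit weights and degrees at most $d$, and let $c$ be the constant of Theorem 2.*

*(a) If $\mathcal G_c$ is vertex-transitive and $\lambda_2\le2/(\pi c)$, then*
$$\sqrt{8\lambda_2/d}\ \le\ \kappa^*-1\ \le\ c\sqrt{\pi\lambda_2/2}.$$
*A family of vertex-transitive graphs tolerates a common $\kappa>1$ if and only if $\inf\lambda_2>0$. For large rings, $\kappa^*=1+\Theta(1/n)$.*

*(b) If $\mathcal G_c$ is planar and $n\ge72cd$, then $\kappa^*\le1+c\sqrt{72d/n}$.*

*(c) For $d\ge3$, the largest value $\kappa_d(n)$ of $\kappa^*$ on $n$ vertices satisfies*
$$d-1\le\limsup_{n\to\infty}\kappa_d(n)\le11d .$$

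*Proof.* (a) Theorem 5 gives $\kappa^*\ge1+4\sqrt{\lambda_2/\lambda_n}$ for every graph, and $\lambda_n\le2d$.

For the upper bound, let $v$ be a standard Gaussian vector in the eigenspace of $\lambda_2$. By transitivity its coordinates have equal variance, so $\mathbb E\|v\|_1^2\ge\frac2\pi n\,\mathbb E\|v\|^2$. Hence $\mu\le\pi\lambda_2/2$, and Theorem 2 applies. A ring has $\lambda_2=4\sin^2(\pi/n)$.

(b) In proving their planar eigenvalue bound, Spielman and Teng (2007) construct unit vectors $p_i\in\mathbb R^3$ with $\sum_ip_i=0$ and $\sum_{\text{edges }ij}\|p_i-p_j\|^2\le8d$. One of the three coordinate vectors $v$ satisfies $\|v\|_1\ge\|v\|^2\ge n/3$. Thus $\mu\le72d/n$.

(c) The upper bound is Theorem 3. By Friedman (2008), for each $\delta>0$ a random $d$-regular graph satisfies
$$\lambda_2\ge(\sqrt{d-1}-1)^2-\delta,\qquad\lambda_n\le(\sqrt{d-1}+1)^2+\delta$$
with probability tending to one. For these values, the bound on $\kappa$ in Theorem 5 tends to $d-1$ as $\delta\to0$. ∎

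## 5. Example

The mechanism of Theorem 1 already appears with nine identical converters. Let $K=I$, and let $\mathcal G_c$ be the path $1,2,\dots,9$ with unit weights. The vector
$$y=(-23,-5,4,4,4,4,4,4,4)^T$$
has zero sum, and $J\mathcal L_Cy=(0,9,9,0,\dots,0)^T$.

Along the path $2,3,1,4,5,\dots,9$, the proper partial sums of $y$ are
$$-5,\ -1,\ -24,\ -20,\ -16,\ -12,\ -8,\ -4 .$$
By Lemmas 2(b) and 1(a), for any $\gamma$ and $k_V$ some chain in this order is unstable. Its order differs from that of the communication path only in the position of the regulator.

In the growing mode, converters 2 and 3 together inject less than their share. The averaging term nevertheless lowers both of their voltages, which increases the shortfall.

## 6. Discussion and Conclusions

We have studied what can replace the rule that the communication graph should copy the grid. Connectivity is not enough. With unit weights, large rings and large planar graphs of bounded degree are destabilized by arbitrarily small differences between the sharing gains. Expanders work on every grid, for any constant delay, once the averaging and regulator gains are small enough. With a bounded weight ratio, the degree needed in large networks is proportional to the gain ratio.

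These are worst-case statements for the linear resistive model and the controller (2). The resistances of the destabilizing grids may vary widely, and the threshold $n_0$ in Theorem 3 is not explicit. The exact constant in Corollary 1(c) is not determined, and for unrestricted weights we have shown only that $\kappa^*$ is finite. Another open problem is to determine $\kappa^*-1$ up to constants for individual graphs without symmetry.
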